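# Optimization, Isoperimetric Inequalities, and Sampling via an Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sridharan proved that if $F:\mathbb R^d\to\mathbb R$ is optimizable by Gradient Flow, then $\mu_\beta\propto e^{-\beta F}$ satisfies Poincaré and Log-Sobolev Inequalities for $\beta\ge\Omega(d)$. We improve both the temperature range and the Log-Sobolev constant. For $F$ with Lipschitz gradient and Hessian and quadratic tails, we replace $d$ by an effective dimension $d_{\rm eff}\le d$ that depends only on $\nabla^3F$. It equals $1$ for ridge-regularized generalized linear losses with features of norm at most one, and is $O(\sqrt d)$ for bounded-degree interactions. For $\beta\ge\Omega(d_{\rm eff})$, the Poincaré and Log-Sobolev constants are $O(C_{\rm PI,loc}+\beta^{-2})$ and $O(C_{\rm LSI,loc}+\beta^{-1})$. If the minimizer is unique and nondegenerate, no local assumption is needed, and both constants have the optimal order $1/\beta$. The linear dependence of the threshold on $d_{\rm eff}$ is optimal. For $\beta\ge\Omega(d)$, the improved Log-Sobolev bound holds without the added smoothness.

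## 1 Introduction

A basic way to sample from a Gibbs measure $\mu_\beta\propto e^{-\beta F}$ is to run the Langevin Diffusion
$$dw_t=-\beta\nabla F(w_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
Its convergence rate, and that of its discretizations, is governed by the constants in the Poincaré Inequality (PI) and the Log-Sobolev Inequality (LSI). Since (1) is a noisy Gradient Flow (GF), one may ask when convergence of GF gives good constants.

Chen and Sridharan (2024) answered this question at low temperature, using the following notion from De Sa et al. (2022).

**Convention.** We assume $\min F=0$ and fix a minimizer $w^\star$. Asymptotic notation hides the $F$-dependent parameters in our assumptions, but never $d$, $d_{\rm eff}$ or $\beta$.

**Definition 1.1 (Optimizability).** $F$ is *optimizable* if $\langle\nabla\Phi,\nabla F\rangle\ge g(F)$ on $\mathbb R^d$, for some $\Phi\in C^2$ and some non-decreasing $g$ with $g(0)=0$ and $g>0$ on $(0,\infty)$.

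Their Theorem 3.1 states that, under regularity and tail conditions and for $\beta\ge\Omega(d)$,
$$C_{\rm PI}=O\big(C_{\rm PI,loc}+\tfrac1\beta\big),\qquad C_{\rm LSI}=O\big((M_2+\tfrac d\beta+1)(\beta C_{\rm PI,loc}+1)\big). \tag{2}$$
Here $C_{\rm PI,loc}$ is the Poincaré constant near the minimizers and $M_2$ is the second moment of $\mu_\beta$. They note that the second bound loses about a factor $\beta$ for strongly convex $F$. Moreover, (2) says nothing when $\beta\ll d$. For a posterior, this is the regime of fewer observations than parameters.

### 1.1 Overview of Results

**The temperature threshold.** Theorem 3.1 shows that for smooth optimizable $F$ with quadratic tails,
$$\beta\ge\Omega(d_{\rm eff})\ \Longrightarrow\ C_{\rm PI}\le2C_{\rm PI,loc}+O(\beta^{-2}),\quad C_{\rm LSI}=O(C_{\rm LSI,loc}+\beta^{-1}).$$
The local constants refer to the points that one preconditioned gradient step sends to a near-minimizer. For a unique nondegenerate minimizer, Theorem 3.2 removes the local assumption and gives $C_{\rm LSI}=O(1/\beta)$.

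**The Log-Sobolev constant.** These two theorems assume a Lipschitz gradient and Hessian, which (2) does not. Theorem 3.3 drops this assumption when $\beta\ge\Omega(d)$. It gains a factor $\beta$ over (2) in both of Chen and Sridharan's model cases:

| $F$ near its minimizers | $C_{\rm LSI}$ from (2) | This work |
|---|---|---|
| convex | $O(\beta)$ | $O(1)$ |
| strongly convex | $O(1)$ | $O(1/\beta)$ |

**Technical approach.** The Lyapunov argument behind (2) pays for $\Delta\Phi$, which is typically of order $d$. We show that a law with small Fisher information relative to $\mu_\beta$ is close to a mixture of Gaussians centered at approximate critical points of $F$. In the proof, the terms of order $d$ cancel exactly. Optimizability is then applied to the centers.

### 1.2 Related Works

- Chewi and Stromme (2024) identify the limits of $\beta C_{\rm PI}$ and $\beta C_{\rm LSI}$ for Polyak–Łojasiewicz (PŁ) functions with a unique minimizer. Their non-asymptotic bounds involve an upper bound on $\Delta F$, and so need $\beta\ge\Omega(d)$. Gong, He and Shen (2025) treat manifolds of minimizers, with dimension-dependent bounds. Monmarché (2026) notes that dimension dependence in low-temperature estimates is an obstacle in mean-field applications.
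- Li and Erdogdu (2023), Kinoshita and Suzuki (2022) and Capel et al. (2026) allow strict saddles, with $\beta$ polynomially large in $d$. Zhang, Liang and Charikar (2017) bound hitting times using trace norms of the Hessian and of its increments. The trace norm of the Hessian is of order $d$ at a nondegenerate minimizer.
- Effective dimensions appear in Laplace approximation (Spokoiny, 2023) and in log-concave sampling (Freund, Ma and Zhang, 2022).
- Decomposing a Gibbs measure into simple pieces indexed by approximate critical points is an idea of Eldan (2018) and Eldan and Gross (2018), who assume low gradient complexity. Our Lemma B.1 adapts the Stein discrepancy bound of Ledoux, Nourdin and Peccati (2015). Our covariance is modeled on Gaussian variational inference (Katsevich and Rigollet, 2024). The passage from local to global inequalities builds on Bakry et al. (2008) and Cattiaux, Guillin and Wu (2010).

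## 2 Preliminaries and Technical Background

### 2.1 Isoperimetric Inequalities

Write $\mu=\mu_\beta$, $\mathcal E(f)=\int|\nabla f|^2d\mu$, and $\operatorname{Ent}(\varphi)=\int\varphi\log(\varphi/\int\varphi\,d\mu)\,d\mu$. The constants $C_{\rm PI}\le C_{\rm LSI}$ are the smallest for which
$$\operatorname{Var}_\mu(f)\le C_{\rm PI}\,\mathcal E(f),\qquad \operatorname{Ent}(f^2)\le2C_{\rm LSI}\,\mathcal E(f)$$
for all bounded Lipschitz $f$. Given a measurable set $U$, we write $C_{\rm PI,loc}$ and $C_{\rm LSI,loc}$ for the constants of $\mu_U=\mu(\cdot\mid U)$.

For a probability measure $\nu=f^2\mu$, set $\mathrm{KL}(\nu)=\operatorname{Ent}(f^2)$ and $I(\nu)=4\mathcal E(f)$. The quadratic Wasserstein distance is $W_2$. The subscripts op, HS and tr denote the operator, Hilbert–Schmidt and trace norms.

### 2.2 The Role of Temperature and the Effective Dimension

**Assumption 2.1 (Smoothness).** $F\in C^3$, and for some $L,\rho>0$ we have $\|\nabla^2F(w)\|_{\rm op}\le L$ and $\|\nabla^3F(w)[v]\|_{\rm op}\le\rho|v|$ for all $w,v$. Here $\nabla^3F(w)[v]$ is the derivative of the Hessian in direction $v$.

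**Definition 2.1 (Effective dimension).** Let $\xi\sim\mathcal N(0,I_d)$. Then $d_{\rm eff}$ is the smallest $m\ge1$ such that, for all $w$ and all unit $v$,
$$\|\nabla^3F(w)[v]\|_{\rm tr}\le\rho m,\qquad\|\nabla^3F(w)\|_{\rm HS}\le\rho m,\qquad\mathbb E\|\nabla^3F(w)[\xi]\|_{\rm op}^2\le\rho^2m.$$

All three bounds hold with $m=d$, so $d_{\rm eff}\le d$. Adding a quadratic to $F$ does not change $d_{\rm eff}$.

Integration by parts gives $\mathbb E_\mu|w-w^\star|^2\ge d/(\beta L)$. For $\beta\ll d$, a bounded neighborhood of the minimizers is therefore the wrong place for a local assumption. We first remove the thermal fluctuation by a preconditioned gradient step. For a positive definite matrix $H$, define
$$N_H(w)=w-H^{-1}\nabla F(w),\qquad\gamma_H=\mathcal N\big(w^\star,(\beta H)^{-1}\big),\qquad b_H^2=\int\|\nabla^2F-H\|_{\rm HS}^2\,d\gamma_H.$$

## 3 Connecting Optimizability and Sampling

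**Assumption 3.1.** $F$ is optimizable. For some $c>0$ and $R\ge1$, we have $\langle\nabla F(w),w-w^\star\rangle\ge c|w-w^\star|^2$ whenever $|w-w^\star|\ge R$. On the ball $\mathbb B(w^\star,R+1)$, both $|\nabla\Phi|$ and $\|\nabla^2\Phi\|_{\rm op}$ are at most $L_\Phi$.

The hypotheses for the LSI in (2) imply this assumption. They include self-bounding regularity of $\Phi$, quadratic growth of $F$, and $\langle\nabla F,w-w^\star\rangle\ge r_1F$ outside a ball.

### 3.1 Main Results: Poincaré and Log-Sobolev Inequalities

**Theorem 3.1 (PI and LSI at the effective dimension).** Suppose Assumptions 2.1 and 3.1 hold, and fix $l>0$. There are $K_1,K_2$, depending only on $L,\rho,c,R,L_\Phi,l$ and $g(l/2)$, with the following properties.

1. Let $\frac c4I_d\preceq H\preceq4LI_d$ and $U\supseteq\{F\circ N_H<l\}$. If $\beta\ge K_1(d_{\rm eff}+b_H^2)$, then
$$C_{\rm PI}\le2C_{\rm PI,loc}+O(\beta^{-2}),\qquad C_{\rm LSI}=O(C_{\rm LSI,loc}+\beta^{-1}). \tag{3}$$
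2. For every $\beta\ge K_2d_{\rm eff}$, some $H$ satisfies the conditions of part 1.

**Remark 1.** For $\beta\ge\Omega(d)$ one may take $H=4LI_d$, since then $b_H^2\le25L^2d$. Smoothness and $|\nabla F|^2\le2LF$ give $F\circ N_H\ge\frac7{16}F$. So any $U\supseteq\{F\le3l\}$ is allowed, including the neighborhoods used in (2).

For degenerate minimizers the local constants must be estimated separately, as in (2). For a unique nondegenerate minimizer this is unnecessary.

**Theorem 3.2 (No local assumption).** Suppose Assumption 2.1 holds and, for some $\lambda>0$,
$$|\nabla F(w)|\ge\lambda|w-w^\star|\quad\text{for all }w. \tag{4}$$
There is a universal polynomial $P$ such that
$$\beta\ge P(L/\lambda)\,\frac{\rho^2}{\lambda^3}\,d_{\rm eff}\quad\Longrightarrow\quad\frac1{L\beta}\le C_{\rm PI}\le C_{\rm LSI}\le\frac{P(L/\lambda)}{\lambda\beta}.$$

**Remark 2.** Suppose Assumption 3.1 holds and $F$ is $\alpha$-strongly convex on a ball around $w^\star$ that contains $\{F\le l\}$. Then (4) holds with $\lambda=\min\{\alpha,c,g(l)/(L_\Phi R)\}$. For smooth $F$, (4) is equivalent to the PŁ condition with a unique minimizer, and it implies quadratic growth (Karimi, Nutini and Schmidt, 2016). In particular $\mu_\beta$ exists.

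**Theorem 3.3 (Improved LSI without smoothness).** Suppose Assumption 3.1 holds, $F\in C^2$, and $\nabla^2F\succeq-LI_d$. Let $U\supseteq\{F\le l\}$ for some $l>0$. Then (3) holds for $\beta\ge\Omega(d)$. The hidden constants may also depend on $\sup_{\{F\le l\}}|\nabla F|$.

If $U$ is convex and $F$ is convex on $U$, then $C_{\rm LSI,loc}=O(\operatorname{diam}(U)^2)$ (Frieze and Kannan, 1999). If $F$ is $\alpha$-strongly convex there, then $C_{\rm LSI,loc}\le1/(\alpha\beta)$ by the Bakry–Émery criterion. This gives the table in Section 1.1.

**Proposition 3.1 (The threshold is optimal).** There are universal $L,\rho,\lambda,c_0>0$ with the following property. For all integers $2\le k\le d$, some $F$ satisfies Assumption 2.1 and (4), has $d_{\rm eff}\le k$, and has $C_{\rm PI}\ge c_0e^{c_0k}$ at $\beta=k-1$.

### 3.2 Algorithmic Implications for Sampling

**Corollary 1.** In the setting of Theorem 3.2, run the Proximal Sampler with step size $h=1/(2\beta L)$ from $\pi_0=\mathcal N(w_0,(\beta L)^{-1}I_d)$, for any $w_0$. It reaches $\mathrm{KL}\le\varepsilon\le\frac12$ after
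$$O\Big(\log\frac{d+\beta|w_0-w^\star|^2}{\varepsilon}\Big)$$
rounds. Each round draws one Gaussian and one exact sample from a strongly log-concave law of condition number at most $3$.

*Proof.* Each round divides KL by at least $(1+h/C_{\rm LSI})^2$ (Chen et al., 2022), and $h/C_{\rm LSI}=\Omega(1)$. By smoothness, $I(\pi_0)=O(\beta d+\beta^2|w_0-w^\star|^2)$. The LSI then bounds $\mathrm{KL}(\pi_0)$. ∎

## 4 Examples and Applications

Below, $Q$ is an arbitrary quadratic and $T=\nabla^3F(w)$.

**Example 1 (Few nonlinear features).** If $F-Q$ depends only on the projection of $w$ to a $k$-dimensional subspace, then $T$ is supported on that subspace. Hence $d_{\rm eff}\le k$.

**Example 2 (Generalized linear losses).** Let $F=Q+\frac1n\sum_i\phi_i(\langle a_i,w\rangle)$ with $|a_i|\le1$ and $|\phi_i'''|\le\rho$. Then $T$ is an average of the rank-one tensors $\phi_i'''a_i^{\otimes3}$. Each satisfies Definition 2.1 with $m=1$, and the three conditions are convex in $T$. Hence $d_{\rm eff}=1$ for all $n$ and $d$.

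**Example 3 (Bounded-degree interactions).** Let $F=Q+\sum_ef_e$. Suppose each $f_e$ involves at most $\Delta$ coordinates and has a $1$-Lipschitz Hessian, and each coordinate occurs in at most $\Delta$ terms. Then
$$\|T[v]\|_{\rm op}\le\Delta^{3/2}\|v\|_\infty,\qquad\|T[v]\|_{\rm tr}\le\Delta^2\|v\|_1.$$
Applying the second bound to basis vectors gives $\|T\|_{\rm HS}\le\Delta^2\sqrt d$. Also $\mathbb E\|\xi\|_\infty^2\le\sqrt{3d}$. With $\rho=\Delta^{3/2}$ we obtain $d_{\rm eff}\le\sqrt{\max(\Delta,3)\,d}$.

These classes contain non-convex optimizable functions. For instance, on a graph of bounded degree take
$$F(w)=\tfrac\lambda2|w|^2+\sum_{i\sim j}\phi(w_i-w_j),$$
where $\phi(0)=0$, $t\phi'(t)\ge0$, and $\phi'',\phi'''$ are bounded. Then $\langle\nabla F(w),w\rangle\ge\lambda|w|^2$. Theorem 3.2 gives $C_{\rm LSI}=O(1/\beta)$ for $\beta\ge\Omega(\sqrt d)$, whereas (2) gives $O(1)$ for $\beta\ge\Omega(d)$.

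## 5 High-Level Proof Ideas

**Removing the dimension.** Let $w\sim\nu$, and split $w=N_H(w)+u$ with $u=H^{-1}\nabla F(w)$. Stein's method shows that $u$ is nearly a Gaussian independent of $N_H(w)$. The error involves only $I(\nu)$ and $\|\nabla^2F(w)-H\|_{\rm HS}$. The latter is Lipschitz in $w$, so the same approximation controls it, and the estimate closes once $\beta\ge\Omega(d_{\rm eff})$. Averaging the identity $\nabla F(N_H(w)+u)=Hu$ over the Gaussian then shows that $N_H(w)$ is nearly critical.

**Saving a factor $\beta$.** The HWI inequality gives an LSI with a defect of order $\beta$. Paying for this defect with the global PI costs $\beta C_{\rm PI}$, as in (2). We pay for it only on functions supported away from the minimizers. These satisfy $\int f^2d\mu=O(\beta^{-2})\mathcal E(f)$.

**Removing the local assumption.** Under (4), suppose $d\nu/d\mu\le e^{c'\beta}$ for a small $c'$. Then $F$ is strongly convex along all but an exponentially small fraction of the optimal transport segments from $\mu$ to $\nu$. This reduces the defect below $\log2$, and so small a defect can be removed.

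---

**Notation.** In the appendices, $w^\star=0$ and $m=d_{\rm eff}$. For a random variable $X$, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $C\ge1$ denotes a constant that depends only on the parameters of the statement being proved and may change between lines.

## A Additional Background

We use the following standard facts. In (F2)–(F5), all measures have finite second moments.

**(F1) Entropy** (Bakry, Gentil and Ledoux, 2014, Section 5.1). We have $\operatorname{Ent}(\varphi)=\inf_{a>0}\int(\varphi\log(\varphi/a)-\varphi+a)\,d\mu$, and $\operatorname{Ent}$ is subadditive. Jensen's inequality gives
$$\operatorname{Ent}(f^2)\ge\log\frac1{\mu(f\ne0)}\int f^2d\mu.$$
Rothaus' lemma states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-a)^2)+2\int(f-a)^2d\mu$ for every $a\in\mathbb R$.

**(F2) Continuity equation** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). Suppose a weakly continuous curve of laws satisfies $\frac d{d\theta}\int\psi\,d\pi_\theta=\int\langle\nabla\psi,v_\theta\rangle\,d\pi_\theta$ for all $\psi\in C_c^\infty$. Then $W_2(\pi_a,\pi_b)\le\int_a^b\|v_\theta\|_{L^2(\pi_\theta)}d\theta$.

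**(F3) HWI** (Otto and Villani, 2000). If $\nabla^2F\succeq-LI_d$, then
$$\mathrm{KL}(\nu)\le\sqrt{I(\nu)}\,W_2(\nu,\mu)+\tfrac{\beta L}2W_2(\nu,\mu)^2.$$
If $F$ is $L$-smooth and $(x,y)$ is an optimal coupling of $(\mu,\nu)$, displacement convexity of the entropy gives the finer form
$$\mathrm{KL}(\nu)\le\sqrt{I(\nu)}\,W_2(\nu,\mu)-\beta\,\mathbb E\big[F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big].$$
See Cordero-Erausquin (2002) and Ambrosio, Gigli and Savaré (2008, Chapter 10).

**(F4) Dissipation** (Otto and Villani, 2000; Ambrosio, Gigli and Savaré, 2008, Section 11.2). If $F$ is $L$-smooth and $\nu_t$ is the law of (1), then $\int_0^\infty I(\nu_t)\,dt\le\mathrm{KL}(\nu_0)$ and $W_2(\nu_0,\nu_t)\le\int_0^t\sqrt{I(\nu_s)}\,ds$.

**(F5) Restriction** (Villani, 2009, Theorem 4.6). An optimal coupling, conditioned on a set of positive probability, is optimal between its new marginals.

Finally, $C_c^\infty$ is dense in $H^1(\mu)$. We prove (6) and the moment bounds in Section B.5 for $\nu=f^2\mu$ with $f\in C_c^\infty$. They extend to all $\nu$ with $I(\nu)<\infty$, including $\nu=\mu$, by Fatou's lemma and lower semicontinuity of $W_2$.

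## B Proofs

### B.1 Gaussian Decomposition of Nearly Stationary Laws

Let $\nu=f^2\mu$ be a probability measure with $f\in C_c^\infty$. Let $w\sim\nu$ and $S=2\nabla f(w)/f(w)$, so that $\|S\|_2^2\le I(\nu)$. For every locally Lipschitz vector field $V$, integration by parts gives
$$\beta\,\mathbb E\langle V,\nabla F\rangle=\mathbb E\operatorname{div}V+\mathbb E\langle V,S\rangle. \tag{5}$$

For the rest of this subsection, suppose Assumption 2.1 holds and $\kappa I_d\preceq H\preceq4LI_d$ for some $\kappa>0$. Put
$$\Sigma=(\beta H)^{-1},\qquad u=H^{-1}\nabla F(w),\qquad N=N_H(w)=w-u,$$
and let $Z\sim\gamma_H$ be independent of $w$.

**Lemma B.1.** Let $W$ be the $W_2$ distance between the laws of $(N,u)$ and $(N,Z)$ on $\mathbb R^{2d}$. Let $a^2=\mathbb E\|\nabla^2F(w)-H\|_{\rm HS}^2$. Then
$$W\le\frac{3a}{\kappa^{3/2}\sqrt\beta}+\frac{\sqrt{I(\nu)}}{\kappa\beta}.$$

*Proof.* Let $A=H^{-1}(\nabla^2F(w)-H)$. The Jacobians of $u$ and $N$ with respect to $w$ are $I_d+A$ and $-A$. For $\theta\in[0,\pi/2]$, set $u_\theta=u\cos\theta+Z\sin\theta$.

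Take $\psi(r,y)\in C_c^\infty(\mathbb R^{2d})$. All its derivatives below are evaluated at $(N,u_\theta)$. Write $\psi_{yy}$ and $\psi_{yr}$ for the Jacobians of $\nabla_y\psi$ in $y$ and in $r$. We have
$$\tfrac d{d\theta}\mathbb E\psi=-\sin\theta\,\mathbb E\langle\nabla_y\psi,u\rangle+\cos\theta\,\mathbb E\langle\nabla_y\psi,Z\rangle.$$

Apply (5) with $Z$ fixed and $V=H^{-1}\nabla_y\psi$. This gives
$$\mathbb E\langle\nabla_y\psi,u\rangle=\mathbb E\big[\cos\theta\operatorname{tr}(\Sigma\psi_{yy}(I_d+A))-\operatorname{tr}(\Sigma\psi_{yr}A)+\langle\nabla_y\psi,\Sigma S\rangle\big].$$

For a matrix $M$ depending only on $w$, Gaussian integration by parts in $Z$ gives
$$\mathbb E\langle\nabla_y\psi,MZ\rangle=\sin\theta\,\mathbb E\operatorname{tr}(\Sigma\psi_{yy}M),\qquad\mathbb E\langle\nabla_r\psi,MZ\rangle=\sin\theta\,\mathbb E\operatorname{tr}(\Sigma\psi_{yr}M).$$
Taking $M=I_d$ shows that the two terms in $\operatorname{tr}(\Sigma\psi_{yy})$ cancel. Taking $M=A$ rewrites the remaining terms as
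$$\tfrac d{d\theta}\mathbb E\psi=\mathbb E\big[\langle\nabla_r\psi,AZ\rangle-\langle\nabla_y\psi,\;AZ\cos\theta+\Sigma S\sin\theta\rangle\big].$$

So the law of $(N,u_\theta)$ solves the continuity equation. Its velocity is the conditional expectation of $(AZ,\,-AZ\cos\theta-\Sigma S\sin\theta)$ given $(N,u_\theta)$. By (F2) and Jensen's inequality,
$$W\le\int_0^{\pi/2}\big[(1+\cos\theta)\|AZ\|_2+\sin\theta\,\|\Sigma S\|_2\big]d\theta\le3\|AZ\|_2+\|\Sigma S\|_2.$$
Finally, $\|AZ\|_2^2=\mathbb E\operatorname{tr}(A\Sigma A^\top)\le a^2/(\kappa^3\beta)$ and $\|\Sigma\|_{\rm op}\le1/(\kappa\beta)$. ∎

**Lemma B.2.** Suppose also that $|w|\le R_0+|\nabla F(w)|/\kappa$ for all $w$, where $R_0\ge0$. Define
$$\delta(\nu)=\frac{\sqrt{I(\nu)}+m}\beta+\frac{b_H+R_0\sqrt m}{\sqrt\beta}.$$
There is $C=C(L,\rho,\kappa)$ such that, for $\beta\ge Cm$,
$$\|\nabla F\circ N_H\|_{L^2(\nu)}\le C\delta(\nu),\qquad W_2(\nu,\gamma_H)\le R_0+C\delta(\nu). \tag{6}$$

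*Proof.* The map $G(r,y)=\nabla F(r+y)-Hy$ is $6L$-Lipschitz, and $G(N,u)=0$. Hence $\|G(N,Z)\|_2\le6LW$. Averaging over $Z$ and using Lemma C.1(a),
$$\|\nabla F(N)\|_2\le6LW+\frac{\rho m}{2\kappa\beta}. \tag{7}$$
Since $w=N+u$, the growth hypothesis and (7) give
$$W_2(\nu,\gamma_H)\le\|N\|_2+W\le R_0+C(W+m/\beta). \tag{8}$$

For a unit vector $v$, symmetry of $T=\nabla^3F(w)$ gives
$$\|T[v]\|_{\rm HS}^2=\mathbb E_\xi|T[v]\xi|^2=\mathbb E_\xi|T[\xi]v|^2\le\rho^2m.$$
Thus $\|\nabla^2F-H\|_{\rm HS}$ is $\rho\sqrt m$-Lipschitz, and so $a\le b_H+\rho\sqrt m\,W_2(\nu,\gamma_H)$.

Insert this and (8) into Lemma B.1. For $\beta\ge m$ we obtain
$$W\le C\delta(\nu)+C\sqrt{m/\beta}\;W.$$
Here $W<\infty$ because $\nu$ has compact support. For $\beta\ge Cm$ the last term can be absorbed, so $W\le C\delta(\nu)$. Now (7) and (8) give (6). ∎

### B.2 From Local to Global Inequalities

**Lemma B.3.** Let $\beta,K\ge1$, let $\zeta:\mathbb R^d\to[0,1]$ be $K$-Lipschitz, and let $U\supseteq\{\zeta<1\}$. Suppose all bounded Lipschitz $f$ satisfy
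$$\int_{\{\zeta>0\}}f^2d\mu\le\frac K{\beta^2}\mathcal E(f)+\frac12\int f^2d\mu, \tag{9}$$
$$\operatorname{Ent}(f^2)\le\frac K\beta\mathcal E(f)+K\beta\int f^2d\mu. \tag{10}$$
Then (3) holds, with constants depending only on $K$.

*Proof.* Taking $f=1$ in (9) gives $\mu(U)\ge\frac12$. For general $f$, let $h=f-\int f\,d\mu_U$. The local PI gives $\int_Uh^2d\mu\le C_{\rm PI,loc}\mathcal E(f)$. Since $U^c\subseteq\{\zeta>0\}$, adding (9) for $h$ yields
$$\int h^2d\mu\le2(C_{\rm PI,loc}+K\beta^{-2})\,\mathcal E(f). \tag{11}$$
This proves the PI.

For the LSI, write $h^2=(\zeta h)^2+\varphi$, where $0\le\varphi\le h^2\mathbf 1_U$. By (F1),
$$\operatorname{Ent}(f^2)\le\operatorname{Ent}((\zeta h)^2)+\operatorname{Ent}(\varphi)+2\int h^2d\mu.$$

Applying (9) to $\zeta h$ gives $\int(\zeta h)^2d\mu\le2K\beta^{-2}\mathcal E(\zeta h)$. Then (10) gives
$$\operatorname{Ent}((\zeta h)^2)\le\frac{3K^2}\beta\mathcal E(\zeta h)\le\frac{6K^2}\beta\Big(\mathcal E(f)+K^2\int h^2d\mu\Big).$$

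Next let $a=\int h^2d\mu_U\le2C_{\rm PI,loc}\mathcal E(f)$. If $a=0$, then $\varphi=0$ almost everywhere. Otherwise, (F1) and the bound $x\log_+(x/a)\le x\log(x/a)+a$ give
$$\operatorname{Ent}(\varphi)\le\int_Uh^2\log_+(h^2/a)\,d\mu+a\le\mu(U)\operatorname{Ent}_{\mu_U}(h^2)+2a\le6C_{\rm LSI,loc}\mathcal E(f).$$
Sum these bounds and use (11). ∎

### B.3 Proof of Theorem 3.1

Put $\kappa=c/4$, and note that $c\le L$.

**Part 1: The inequalities.** Lemma B.2 applies with $R_0=R$. Writing $j=\sqrt{I(\nu)}/\beta$, we have $\delta(\nu)\le j+C/\sqrt{K_1}$.

By Assumption 3.1, $|\nabla F|\ge\min\{g(l/2)/L_\Phi,\,cR\}$ on $\{F\ge l/2\}$. So (6) and Markov's inequality give, for $K_1$ large,
$$\nu(F\circ N_H>l/2)\le Cj^2+\tfrac12.$$

Let $\zeta_0$ equal $0$ on $[0,l/2]$, equal $1$ on $[l,\infty)$, and be linear in between. The last display is (9) for $\zeta=\zeta_0\circ F\circ N_H$. This $\zeta$ is $C$-Lipschitz, because $N_H$ is $(5L/\kappa)$-Lipschitz and $|\nabla F|^2\le2Ll$ on $\{F\le l\}$.

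Applying (6) to both $\nu$ and $\mu$ gives $W_2(\nu,\mu)\le C(1+j)$. By (F3), $\mathrm{KL}(\nu)\le C\beta(1+j^2)$, which is (10). Lemma B.3 proves (3).

**Part 2: Choosing $H$.** Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[\kappa,L]$. The map $H\mapsto\Pi(\int\nabla^2F\,d\gamma_H)$ is continuous on the compact convex set $\{\kappa I_d\preceq H\preceq LI_d\}$. By Brouwer's theorem it has a fixed point:
$$H=\Pi(\bar H),\qquad\bar H=\int\nabla^2F\,d\gamma_H. \tag{12}$$
By Lemma C.1(b),
$$b_H^2\le\frac{\rho^2m^2}{\kappa\beta}+\|H-\bar H\|_{\rm HS}^2. \tag{13}$$

Let $E$ be the span of the eigenvectors of $\bar H$ with eigenvalue below $\kappa$, and let $k=\dim E$. Then $\|H-\bar H\|_{\rm HS}^2\le4L^2k$. It remains to bound $k$, and we may assume $k\ge1$.

Let $\bar F=\mathbb EF(\cdot+Z)$ with $Z\sim\gamma_H$, so that $\nabla^2\bar F(0)=\bar H$. For $\beta\ge Cm$, Lemma C.1(a) gives $\langle\nabla\bar F(w),w\rangle\ge2\kappa R^2$ when $|w|=R$. By the divergence theorem in $E$, the average of $\operatorname{tr}(\nabla^2\bar F|_E)$ over $E\cap\mathbb B(0,R)$ is at least $2\kappa k$.

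On the other hand, $\nabla^2\bar F$ is $\rho m$-Lipschitz in trace norm. So the same average is at most $\kappa k+\rho mR$. Hence $k\le\rho mR/\kappa$, and (13) gives $b_H^2\le Cm$. Taking $K_2$ large finishes the proof. ∎

### B.4 Proof of Theorem 3.2

For the lower bound, integration by parts and Cauchy–Schwarz give
$$1\le\operatorname{Var}_\mu(w_1)\,\mathbb E_\mu(\beta\partial_1F)^2=\operatorname{Var}_\mu(w_1)\,\beta\,\mathbb E_\mu\partial_{11}F\le\beta L\operatorname{Var}_\mu(w_1).$$
We now prove the upper bound, assuming throughout that $\beta\ge Cm$ with $C$ large.

**Step 1: Inequalities with a defect.** By (4) and minimality, $\nabla^2F(0)\succeq\lambda I_d$. Put $\kappa=\lambda/2$, choose $H$ as in (12), and write $\gamma=\gamma_H$. The function $\phi=\|\nabla^2F-\nabla^2F(0)\|_{\rm op}$ is $\rho$-Lipschitz. By Lemma C.1(c),
$$\|\phi\|_{L^2(\gamma)}\le4\rho\sqrt{m/(\kappa\beta)}\le\lambda/8. \tag{14}$$
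In particular $\bar H\succeq\kappa I_d$. So $H=\bar H$, and (13) gives $b_H\le Cm/\sqrt\beta$.

Lemma B.2 with $R_0=0$ now gives
$$W_2(\nu,\gamma)\le C\big(\sqrt{I(\nu)}+m\big)/\beta. \tag{15}$$
Apply this to $\nu$ and to $\mu$, and use (F3). For some constant $C_1$,
$$\operatorname{Ent}(f^2)\le\frac{C_1}\beta\mathcal E(f)+D\int f^2d\mu,\qquad D=\frac{C_1m^2}\beta. \tag{16}$$

Next, suppose $d\nu/d\mu$ is bounded, and start (1) from $\nu$. By (F4), some $t\le1/\beta$ satisfies $I(\nu_t)\le\beta\,\mathrm{KL}(\nu)$ and $W_2(\nu,\nu_t)\le\sqrt{\mathrm{KL}(\nu)/\beta}$. Applying (15) to $\nu_t$ gives, for some constant $C_2$,
$$W_2(\nu,\gamma)\le C_2\big(\sqrt{\mathrm{KL}(\nu)/\beta}+m/\beta\big). \tag{17}$$

Set
$$s=\frac\beta2\Big(\frac\lambda{12\rho C_2}\Big)^2.$$
Since $\beta\ge Cm\ge C$, we may assume that $s\ge2D$ and that $s$ exceeds any given constant.

**Step 2: Bounded densities.** We claim that
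$$\frac{d\nu}{d\mu}\le8e^s\quad\Longrightarrow\quad\mathrm{KL}(\nu)\le\frac{I(\nu)}{\lambda\beta}+\frac14. \tag{18}$$

Let $(x,y)$ be an optimal coupling of $(\mu,\nu)$, and define
$$B=\{\phi(x)+\rho|x-y|\ge\lambda/2\},\qquad p=\mathbb P(B).$$
Outside $B$ we have $\nabla^2F\succeq\frac\lambda2I_d$ on the segment $[x,y]$. The finer form of (F3), together with $\lambda\le L$, gives
$$\begin{aligned}\mathrm{KL}(\nu)&\le\sqrt{I(\nu)}\,W_2(\nu,\mu)-\tfrac{\lambda\beta}4W_2(\nu,\mu)^2+\beta L\,\mathbb E\big[|x-y|^2\mathbf 1_B\big]\\&\le\frac{I(\nu)}{\lambda\beta}+\beta L\,\mathbb E\big[|x-y|^2\mathbf 1_B\big].\end{aligned}$$

We may assume $p>0$. Let $\mu'$ and $\nu'$ be the laws of $x$ and $y$ given $B$. Both have density at most $8e^s/p$ with respect to $\mu$. By (17), both are within $W_2$ distance
$$\omega=C_2\Big(\sqrt{\frac{s+\log(8/p)}\beta}+\frac m\beta\Big)$$
of $\gamma$. By (F5), $\mathbb E[|x-y|^2\mid B]=W_2(\mu',\nu')^2\le4\omega^2$. By (14), $\|\phi\|_{L^2(\mu')}\le\lambda/8+\rho\omega$.

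The definition of $B$ therefore forces $\lambda/2\le\lambda/8+3\rho\omega$. Since $3\rho C_2m/\beta\le\lambda/8$, this yields $s+\log(8/p)\ge2s$, that is, $p\le8e^{-s}$. Using $m^2/\beta\le s\le\log(8/p)$, we conclude that
$$\beta L\,\mathbb E\big[|x-y|^2\mathbf 1_B\big]\le4\beta Lp\,\omega^2\le Cp\log(8/p)\le Ce^{-s/2}\le\tfrac14.$$
This proves (18).

**Step 3: General densities.** We claim that every bounded Lipschitz $f$ satisfies
$$\operatorname{Ent}(f^2)\le\frac C\beta\mathcal E(f)+\frac12\int f^2d\mu. \tag{19}$$

We may assume $f\ge0$ and $\int f^2d\mu=1$. Let $t=e^{s/2}$, $f_1=\min(f,2t)$ and $f_2=(f-t)_+$. Then $\mu(f_2\ne0)\le e^{-s}$. By (F1), (16) and $s\ge2D$,
$$s\int f_2^2d\mu\le\operatorname{Ent}(f_2^2)\le\frac{2C_1}\beta\mathcal E(f). \tag{20}$$
Note also that $f\le2f_2$ on $\{f>2t\}$.

If $\int f_1^2d\mu<\frac12$, then $\int f_2^2d\mu\ge\frac18$. In this case (20) gives $D\le s/2\le8C_1\mathcal E(f)/\beta$, and (16) implies (19).

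Otherwise, (18) applies to the density proportional to $f_1^2$. It gives $\operatorname{Ent}(f_1^2)\le\frac4{\lambda\beta}\mathcal E(f)+\frac14$. Pointwise,
$$f^2\log f^2\le f_1^2\log f_1^2+4f_2^2\log(4f_2^2)+\mathbf 1_{\{f>t\}}.$$
Since $\int f_i^2d\mu\le1$ for $i=1,2$, integration gives
$$\operatorname{Ent}(f^2)\le\operatorname{Ent}(f_1^2)+4\operatorname{Ent}(f_2^2)+4\log4\int f_2^2d\mu+e^{-s}.$$
Together with (20) and $e^{-s}\le\frac14$, this proves (19).

**Step 4: Removing the defect.** If $\mu(h\ne0)\le\frac12$, then $\operatorname{Ent}(h^2)\ge\log2\int h^2d\mu$ by (F1). As $\log2>\frac12$, (19) gives
$$\operatorname{Ent}(h^2)+2\int h^2d\mu\le\frac C\beta\mathcal E(h).$$
Apply this to $(f-a)_+$ and $(f-a)_-$, where $a$ is a median of $f$. Rothaus' lemma and subadditivity give $C_{\rm LSI}\le C/\beta$.

Every constant above can be taken polynomial in $L,\rho,1/\rho$ and $1/\lambda$. Apply the result to $w\mapsto(\rho^2/\lambda^3)F(\lambda w/\rho)$ at inverse temperature $\beta\lambda^3/\rho^2$. This function has parameters $(L/\lambda,1,1)$ in place of $(L,\rho,\lambda)$, and the same $d_{\rm eff}$. Scaling back gives the stated form. ∎

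### B.5 Proof of Theorem 3.3

Following Chen and Sridharan, we interpolate between $\Phi$ and a quadratic, here at the level of gradients. Let
$$\chi(w)=\min\{1,(|w|-R)_+\},\qquad V=(1-\chi)\nabla\Phi+\chi w,\qquad q=1+|w|^2.$$
Then $|V|^2\le Cq$ and $\operatorname{div}V\le Cd$ almost everywhere. With $\Omega=\{F>l/2\}$,
$$\langle V,\nabla F\rangle\ge(1-\chi)g(F)+c\chi|w|^2\ge C^{-1}q\,\mathbf 1_\Omega.$$

Writing $j=\sqrt{I(\nu)}/\beta$, identity (5) gives
$$\mathbb E_\nu[q\mathbf 1_\Omega]\le C\big(d/\beta+j\sqrt{\mathbb E_\nu q}\big).$$
Integrating the tail condition along rays gives $F(w)\ge c(|w|^2-R^2)/2$, so $q\le C$ outside $\Omega$. For $\beta\ge Cd$, Young's inequality now gives
$$\mathbb E_\nu q\le C(1+j^2),\qquad\nu(\Omega)\le\tfrac14+C(j+j^2)\le\tfrac12+Cj^2.$$

The second bound is (9) for the $C$-Lipschitz function $\zeta=\zeta_0\circ F$. The first bound, applied to $\nu$ and to $\mu$, gives $W_2(\nu,\mu)\le C(1+j)$. Then (F3) gives (10), and Lemma B.3 completes the proof. ∎

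### B.6 Proof of Proposition 3.1

We use a radial free energy barrier of the kind studied by Bandeira et al. (2023). Fix a smooth $\phi$ with $\phi(0)=0$ such that $t\phi'(t)$ is positive for $t>0$, equals $t^2$ for small and for large $t$, and crosses the level $1$ exactly three times, transversally. Then $\Psi(t)=\phi(t)-\log t$ has two strict local minima $t_1<t_2$.

On $\mathbb R^k\times\mathbb R^{d-k}$, let $F(x,y)=\phi(|x|)+|y|^2/2$. Assumption 2.1 and (4) hold with constants depending only on $\phi$. By Example 1, $d_{\rm eff}\le k$.

At $\beta=k-1$, the variable $|x|$ has density proportional to $e^{-(k-1)\Psi}$. Let $M=\max\{\Psi(t_1),\Psi(t_2)\}$. Choose $\theta>0$ and a closed interval $J\subset(t_1,t_2)$ of positive length on which $\Psi\ge M+2\theta$. On each side of $J$ there is a fixed interval on which $\Psi\le M+\theta$.

Let $f$ be the function of $|x|$ that rises linearly from $0$ to $1$ across $J$ and is constant on either side. Then
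$$\operatorname{Var}_\mu(f)\ge\tfrac12\min\{\mu(f=0),\mu(f=1)\},\qquad\mathcal E(f)=\frac{\mu(|x|\in J)}{|J|^2}.$$
Their ratio is at least a universal constant times $e^{\theta(k-1)}$. ∎

## C Technical Helper Results

**Lemma C.1 (Gaussian smoothing).** Suppose Assumption 2.1 holds. Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I_d$, and let $\bar F=\mathbb EF(\cdot+Z)$. For every $w$:

- (a) $|\nabla\bar F(w)-\nabla F(w)|\le\sigma^2\rho m/2$;
- (b) $\mathbb E\|\nabla^2F(w+Z)-\nabla^2\bar F(w)\|_{\rm HS}^2\le\sigma^2\rho^2m^2$;
- (c) $\mathbb E\|\nabla^2F(w+Z)-\nabla^2F(w)\|_{\rm op}^2\le16\sigma^2\rho^2m$.

*Proof.* (a) For a unit vector $v$,
$$\tfrac d{dt}\mathbb E\langle\nabla F(w+\sqrt tZ),v\rangle=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^3F(w+\sqrt tZ)[v]\big).$$
The right side has absolute value at most $\sigma^2\rho m/2$. Integrate over $t\in[0,1]$.

(b) Apply the Gaussian Poincaré inequality to each entry of the Hessian and sum.

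(c) The function $e=\bar F-F$ has a $2\rho$-Lipschitz Hessian. Taylor's formula and (a) give $\|\nabla^2e\|_{\rm op}\le\sigma^2\rho m/t+\rho t$ for every $t>0$. Hence $\|\nabla^2e\|_{\rm op}\le2\sigma\rho\sqrt m$.

For the fluctuation we use the rotation argument of Maurey and Pisier. Let $Z'$ be an independent copy of $Z$, and let $Z_\theta=Z'\cos\theta+Z\sin\theta$. Its derivative $\dot Z_\theta$ has the law of $Z$ and is independent of $Z_\theta$. Moreover,
$$\nabla^2F(w+Z)-\nabla^2F(w+Z')=\int_0^{\pi/2}\nabla^3F(w+Z_\theta)[\dot Z_\theta]\,d\theta.$$
The vector $\sigma\xi$ is distributed as $Z$ plus an independent centered Gaussian. By Jensen's inequality and Definition 2.1, the operator norm of the integrand therefore has $L^2$ norm at most $\sigma\rho\sqrt m$.

Averaging over $Z'$ shows that $\|\nabla^2F(w+Z)-\nabla^2\bar F(w)\|_{\rm op}$ has $L^2$ norm at most $\frac\pi2\sigma\rho\sqrt m$. Adding the bound on $\nabla^2e$ proves (c), since $2+\pi/2<4$. ∎
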